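# Sharp Requirements on Unlabeled Data for Distributed Learning with Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the target lies outside the hypothesis space, unlabeled data allow distributed kernel regression to use more machines at the optimal rate. We determine how much unlabeled data is needed, and how the answer depends on whether the machines or the server hold it. For one-shot protocols with messages of the size of a model, we give four explicit conditions. Each suffices for the optimal rate, up to logarithms. If all four fail by a polynomial factor, then every protocol loses a polynomial factor. The result covers every non-attainable regularity, every polynomial capacity and every number of machines, with no embedding assumption. Neither location dominates the other: on hard problems, unlabeled data scattered over the machines can be worth polynomially more than the same data pooled at the server.

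## 1 Introduction

Divide-and-conquer [2] and random features [3] are two standard ways to scale kernel ridge regression. Combined, they give a simple protocol: each of $m$ machines fits a linear model to its $n$ examples and sends it to a server once.

Let $r$ be the regularity of the target and $\gamma$ the capacity of the kernel. With $N=mn$ labels, the optimal rate is $N^{-2r/(2r+\gamma)}$ [4, 7]. Averaging retains it for up to about $N^{(2r+\gamma-1)/(2r+\gamma)}$ machines [1, 5], which is a severe limit in the non-attainable case $r<1/2$. Chang, Lin and Zhou [6] showed that unlabeled data relax such limits. Li, Liu and Wang [1] used them with random features to reach $N^{(2r+2\gamma-1)/(2r+\gamma)}$ machines, provided that $2r+2\gamma\ge1$. These are sufficient conditions for one algorithm. *They leave open how much unlabeled data the optimal rate requires, and who must hold it.*

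We answer both questions. Give each machine $u\ge n$ unlabeled inputs and give the server $U\ge0$. Put
$$\lambda=N^{-\frac1{2r+\gamma}},\qquad d=\lambda^{-\gamma},\qquad \beta=\frac{2r}{\min(1,2r+\gamma)}.$$
The optimal rate is $\lambda^{2r}=d/N$, and $d$ is the size of a model. For $0<r\le1/2$, one message of about $d$ bits per machine attains this rate if and only if, up to subpolynomial factors, at least one of the following holds:
$$\begin{aligned}
&\text{(A)}\quad u\ge\min(N,\lambda^{-1}),\\
&\text{(B)}\quad u^\beta\ge n,\\
&\text{(C)}\quad Uu^{2r}\ge\lambda^{-(1+2r)},\\
&\text{(D)}\quad U\ge N\ \text{ and }\ U\ge\min\{\lambda^{-1},\ N(N/u)^{1/\gamma-1},\ nd\}.
\end{aligned}$$
All proofs are in the appendix.

### 1.1 Our Contributions

- **Algorithms for all non-attainable problems.** The restriction $2r+2\gamma\ge1$ and the upper limit on $m$ disappear. Under (B), the unlabeled sample that a machine needs depends only on its own number of labels.
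- **Exchange rates between the two locations.** Local and server data combine multiplicatively, through $Uu^{2r}$ in (C) and through $U^\gamma u^{1-\gamma}$ in the middle term of (D).
- **Matching lower bounds.** They hold for arbitrary messages and arbitrary predictors. When $2r+\gamma<1$, the server can need polynomially more unlabeled inputs than there are labels in the whole system.
- **Technical challenges.** The lower bounds must exploit an unknown input distribution that both sides partly observe. We construct perturbations of that distribution which, on average, cancel the signal in every machine's view of the data.

## 2 Distributed Learning with Random Features

Labeled examples are drawn from $\rho$ and unlabeled inputs from its marginal $\rho_X$, all independently. We assume that $n\ge2$, that $N$ is large, and that $u$ and $U$ are bounded by a fixed power of $N$. A machine can create unlabeled inputs by ignoring labels, so $u\asymp n$ represents having none.

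A *one-shot protocol* knows the kernel $K$, the exponents $r,\gamma$, the sample sizes and a shared random seed. Each machine sends one message of $B$ bits. The server then outputs any function $\hat f$.

We write $a\lesssim b$ for $a\le C(\log N)^Cb$. We fix $T=\lceil C\log N\rceil$ with $C$ large.

### 2.1 Local Estimators

Let $(e_i)$ be an orthonormal basis of the RKHS. Set $\psi(x,\omega)=\sum_i\omega_ie_i(x)$ with independent standard Gaussian $\omega_i$, so that $K(x,x')=\mathbb E\,\psi(x,\omega)\psi(x',\omega)$. Draw $M=\lceil Cd\rceil$ such features and collect them, divided by $\sqrt M$, in $\phi_0(x)$. Put $\phi=\phi_0/2$ where $\|\phi_0\|\le2$, and $\phi=0$ elsewhere. Write $f_w=\langle w,\phi\rangle$. Any other feature map of this size with $\|\phi\|\le1$ and the properties in Lemma 1 may be used instead.

As in [6], a *padded sample* of size $v$ consists of $n_0=\lfloor n/2\rfloor$ labeled examples and $v-n_0$ unlabeled inputs, in random order. Its responses are $y_i^*=vy_i/n_0$ on the labeled points and $0$ on the others.

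For a set $Z$ of inputs and a penalty $s>0$, define
$$A_Z=\sum_{z\in Z}\phi(z)\phi(z)^\top+sI,\qquad \ell_Z(x)=\phi(x)^\top A_Z^{-1}\phi(x).$$
Let $\tau=\max\{\lambda,u^{-1/\min(1,2r+\gamma)}\}$, so that $\tau^{2r}=\max(\lambda^{2r},u^{-\beta})$. Unless stated otherwise, $s=u\tau$. From disjoint data, machine $j$ computes three objects.

- The *local estimator* is $w_j=A_Z^{-1}\sum_iy_i^*\phi(x_i)$, on a padded sample $Z$ of size $Tu$.
- The *filter* $\chi_j(x)$ equals $1$ if $\ell_{Z'}(x)\le1$ for each of $T$ unlabeled batches $Z'$ of size $u$. It equals $0$ otherwise.
- The *held-out gradient* is $g_j=\Phi_j^\top(y_j^*-\Omega_j\Phi_jw_j)$. Here $\Phi_j$ is the feature matrix of a second padded sample, of size $u$, and $\Omega_j=\operatorname{diag}(\chi_j(x_i))$.

### 2.2 Global Estimators

Let $\bar w=\frac1m\sum_jw_j$ and $N^*=mu$. Let $\Phi$ stack the $\Phi_j$, and let $\Omega$ be block diagonal with blocks $\Omega_j$. Let $\hat\Gamma_0$ be the average of $\phi\phi^\top$ over $U'=2T^3U$ server inputs. Each estimator outputs $f_{\hat w}$ clipped to $[-1,1]$.

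**Estimator A** takes $\hat w=\bar w$.

**Estimator B** uses a $T^2\times u$ matrix $S_j$ with independent entries $\pm1/T$. Machine $j$ sends $w_j$, $g_j$, $S_j\Phi_j$ and $S_j\Omega_j\Phi_j$. With $S$ block diagonal,
$$\hat w=(\Phi^\top S^\top S\Phi+N^*\lambda)^{-1}\Big(\sum_jg_j+\Phi^\top S^\top S\,\Omega\Phi\bar w\Big).$$

**Estimator C** uses only $w_j$ and $g_j$:
$$\hat w=(\hat\Gamma_0+\lambda)^{-1}\Big(\frac1{N^*}\sum_jg_j+\hat\Gamma_0\bar w\Big).$$

**Estimator D** uses only $b_j=\frac1n\sum_i\chi_j(x_i)y_i\phi(x_i)$, summed over all labeled examples of machine $j$. It takes $\hat w=(\hat\Gamma_0+\lambda)^{-1}\hat b$, in one of two variants.

- If $U\ge\lambda^{-1}$ or $U^\gamma u^{1-\gamma}\ge N$, the filters use $s=\lambda U$, and $\hat b$ is the average of the $b_j$.
- Otherwise $\chi_j\equiv1$, and $(\hat\Gamma_0+\lambda)^{-1/2}\hat b$ is the robust mean (Proposition 3) of the vectors $(\hat\Gamma_0+\lambda)^{-1/2}b_j$.

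Each machine uses $O(u\log N)$ unlabeled inputs and, after rounding, sends $O(d\log^3N)$ bits.

## 3 Theoretical Assessment

The risk of an estimator is its expected excess risk $\mathbb E\|\hat f-f_\rho\|_\rho^2$. Here $f_\rho(x)=\mathbb E[y|x]$, and the norm is that of $L^2(\rho_X)$.

### 3.1 Assumptions

Let $L$ be the integral operator of $K$ on $L^2(\rho_X)$, and let $\mathcal N(t)=\operatorname{tr}L(L+t)^{-1}$. Fix $0<r\le1/2$ and $0<\gamma\le1$.

**Assumption 1 (Kernel).** $K$ is measurable, its RKHS is separable, and $K(x,x)\le1$.

**Assumption 2 (Moments).** $\mathbb E[y^2|x]\le1$. In particular $|f_\rho|\le1$.

**Assumption 3 (Capacity).** $\mathcal N(t)\le t^{-\gamma}$ for all $t>0$.

**Assumption 4 (Regularity).** $f_\rho=L^rg$ with $\|g\|_\rho\le1$.

Other constants reduce to these by rescaling $K$ and $y$.

### 3.2 Unlabeled Data on the Machines

**Theorem 1.** *Under Assumptions 1–4, Estimator A has risk $\lesssim\lambda^{2r}+u^{-\beta}$. If $m\ge d$, Estimator B has risk $\lesssim\lambda^{2r}+u^{-\beta}d/m$.*

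The term $u^{-\beta}$ bounds the error of learning from $u$ noiseless labels. Estimator B reduces it by a Newton step, which normally takes a second round. One round suffices here because held-out gradients at the local estimators average to nearly the gradient at $\bar w$.

### 3.3 Unlabeled Data on the Server

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

1. *If $2r+\gamma>1$ and $\lambda^{-1}\le U\le N$, Estimator C has risk $\lesssim\lambda^{2r}+u^{-2r}/(\lambda U)$.*
2. *If (D) holds, $u\le N$ and $m\ge T^2$, Estimator D has risk $\lesssim\lambda^{2r}$.*

**Remark 1.** A labeled input pointing in a direction that the server has never seen can ruin a whole message. The three terms in (D) correspond to three remedies. If $U\ge\lambda^{-1}$, regularization makes such inputs harmless. If $U^\gamma u^{1-\gamma}\ge N$, the machines can afford to remove every suspicious input. If $U\ge nd$, most messages contain no such input, and the server can discard the others.

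### 3.4 Sharpness

Let $\mathcal R(u,U,B)$ be the minimax risk of one-shot protocols under Assumptions 2–4, for the worst kernel satisfying Assumption 1.

**Theorem 3.** *Fix $0<r\le1/2$, $0<\gamma\le1$ and $\varepsilon>0$. There is $c>0$ such that the following hold for all large $N$, uniformly in $m$.*

1. *If $(u,U)$ satisfies one of (A)–(D), then $\mathcal R(3Tu,\,2T^3U,\,CT^3d)\lesssim N^{-\frac{2r}{2r+\gamma}}$.*
2. *If $(N^\varepsilon u,N^\varepsilon U)$ satisfies none of (A)–(D), then $\mathcal R(u,U,N^cd)\ge N^{c-\frac{2r}{2r+\gamma}}$.*
3. *In all cases, $\mathcal R(u,U,N^{-\varepsilon}d)\ge N^{c-\frac{2r}{2r+\gamma}}$.*

Part 3 shows that the messages in part 1 are essentially as short as possible. With no server data, the necessary and sufficient number of unlabeled inputs per machine is $\min\{N,\lambda^{-1},n^{1/\beta}\}$. None are needed when this is at most $n$.

## 4 Compared with Related Work

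### 4.1 From $2r+2\gamma\ge1$ to All Non-attainable Problems

Theorem 4 of [1] has an additional exponent $\alpha$, which its proof uses to bound the leverage of inputs. Our assumptions give such a bound only for $\alpha=1$, so we compare with that case. It then asks for $Nd$ inputs in total, and at least $\lambda^{-1}$ per machine.

For pooled data, Jun, Cutkosky and Orabona [7] reached the optimal rate when $2r+\gamma<1$ by truncation and randomization. Wang [8] recently extended the random feature theory under an embedding assumption. Our leave-one-out calculations follow [9, 10]. Removing a small set of high-leverage inputs is an idea from [11].

### 4.2 Beyond Averaging

Newton corrections with a surrogate Hessian are standard when several rounds are allowed [12, 13], and sketched Hessians appear in [14]. Sending full Gram matrices recovers the pooled solution in one round [15], but costs $M^2$ numbers per machine. Server data have also been used to weight one-shot averages [16].

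### 4.3 Lower Bounds

The communication bounds of [17, 18, 19] use a known design, where unlabeled data play no role. Part 3 of Theorem 3 is of that familiar type, whereas part 2 is caused by the unknown design. We use the van Trees inequality [20] and the Fisher information method of Barnes, Han and Özgür [21]. Lemma 8 is in the spirit of moment matching [22].

## 5 Examples

We report no experiments. The table gives the total amount of unlabeled data needed when all of it is in one location. The last two columns are sharp by Theorem 3.

| $(r,\gamma)$ | $m$ | Required in [1] | On the machines | On the server |
|---|---|---|---|---|
| $(1/4,1)$ | $N^{3/4}$ | $N^{5/3}$ | $N^{5/4}$ | $N^{7/8}$ |
| $(1/8,1/4)$ | $N^{1/8}$ | not covered | $N^{9/8}$ | $N^{11/8}$ |
| $(1/8,1/4)$ | $N^{1/2}$ | not covered | $N^{3/2}$ | $N$ |

The last two rows describe the same learning problem. The better location changes with $m$, and adding machines lowers the server's requirement.

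## 6 Conclusion

We have characterized the unlabeled data needed for optimal one-shot learning with the shortest possible messages, throughout the non-attainable case. The characterization is exact in the exponents. We have not determined the logarithmic factors, treated adaptation to $r$ and $\gamma$, or found the trade-off with polynomially longer messages.

## Appendix A. Proofs

Write $\|w\|_A^2=w^\top Aw$, $\Gamma=\mathbb E\phi\phi^\top$ and $\mathcal N_\phi(t)=\operatorname{tr}\Gamma(\Gamma+t)^{-1}$. Integrals are with respect to $\rho_X$. Predictions are clipped, so events of probability $O(1/N)$ can be ignored in the upper bounds.

### A.1 Features and Leverage

**Lemma 1.** *With probability $1-O(1/N)$, for every $t\ge\lambda$ we have $\mathcal N_\phi(t)\le Ct^{-\gamma}$, and some $w_t$ satisfies $\|f_{w_t}-f_\rho\|_\rho^2+t\|w_t\|^2\le Ct^{2r}$.*

*Proof.* Let $L_M$ be the integral operator of $\phi_0$. Proposition 2, applied to $(L+\lambda)^{-1/2}\psi(\cdot,\omega)$, gives
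$$\tfrac12(L+\lambda)\preceq L_M+\lambda\preceq\tfrac32(L+\lambda).$$
The least penalized error for $\phi_0$ is therefore $t\langle f_\rho,(L_M+t)^{-1}f_\rho\rangle\le2t^{2r}$. Since $L_M$ has rank at most $M$, its effective dimension is at most $\frac32\mathcal N(t)+M\lambda/t\le Ct^{-\gamma}$.

For each $x$, $\mathbb P(\|\phi_0(x)\|>2)\le e^{-cM}$. By Markov's inequality, the truncated set has mass at most $1/N$ with the required probability. Truncation and halving decrease the covariance and change the error bound by a constant factor. ∎

We condition on this event in the upper bounds.

**Lemma 2.** *Let $Z$ consist of $v$ independent inputs. Let $\chi$ be an independent filter with the same penalty $s$.*

1. *$\mathbb E\int\min(\ell_Z,1)\le2\mathcal N_\phi(s/v)/v\le2M/v$.*
2. *$\mathbb E\int(1-\chi)\le2T\mathcal N_\phi(s/u)/u$, and $\chi\equiv1$ if $s\ge1$.*
3. *If $v\ge Tu$, then $\mathbb P(\chi(x)=1,\ \ell_Z(x)>1)\le4^{-T}$ for every $x$.*

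*Proof.* We have $\ell_Z(x)/(1+\ell_Z(x))=\ell_{Z\cup\{x\}}(x)$. By exchangeability and concavity of the effective dimension in the covariance, its mean is at most $\mathcal N_\phi(\frac s{v+1})/(v+1)\le\mathcal N_\phi(s/v)/v$. This gives part 1. Part 2 follows by a union bound and $\ell_Z\le1/s$.

For part 3, let $q$ be the probability that one batch gives leverage at most $1$ at $x$. The set $Z$ contains $T$ batches, and leverage decreases when points are added. The probability is thus at most $q^T(1-q)^T$. ∎

The quantities we integrate over the event in part 3 are polynomially bounded in $N$, so that event is negligible.

**Lemma 3.** *For each $v$ there is a fixed set $G$ with $\rho_X(G^c)\le CdT^2/v$ and the following property. Let $\Gamma_G=\mathbb E1_G\phi\phi^\top$, and let $\hat\Gamma$ be the empirical covariance of $v$ inputs. With probability $1-1/N$, we have $\Gamma_G+\lambda\preceq2(\hat\Gamma+\lambda)$. On this event, if $v\ge N$, every $w$ satisfies*
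$$\|\operatorname{clip}f_w-f_\rho\|_\rho^2\lesssim\|w-w_\lambda\|_{\hat\Gamma+\lambda}^2+\lambda^{2r}.$$

*Proof.* Start from the whole space. Obtain $G_{i+1}$ from $G_i$ by deleting the points with $\phi^\top(\Gamma_{G_i}+\lambda)^{-1}\phi>v/T$. By concavity, this lowers $\log\det(I+\Gamma_{G_i}/\lambda)$ by at least $v/T$ times the deleted mass. That quantity is nonnegative and starts below $M\log(1+1/\lambda)$. Hence $G=\bigcap_iG_i$ has the stated mass.

By continuity, $\phi^\top(\Gamma_G+\lambda)^{-1}\phi\le v/T$ on $G$. Apply Proposition 1 to $1_G\phi$. For the last claim, use the triangle inequality on $G$ and bound the squared error by $4$ elsewhere. ∎

### A.2 Estimates for the Error Terms

Given the inputs of a padded sample, $\mathbb Ey_i^*=f_\rho(x_i)$ and $\mathbb Ey_i^{*2}\le v/n_0$. For $i\ne i'$, we have $\mathbb Ey_i^*y_{i'}^*=c'f_\rho(x_i)f_\rho(x_{i'})$ with a common $c'\in[0,1]$. Hence
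$$\operatorname{Cov}(y^*\mid\text{inputs})\preceq(v/n_0)I.\tag{1}$$
Let $w_0=\mathbb Ew_j$ and $\bar\chi(x)=\mathbb E\chi_j(x)$.

**Lemma 4.** *We have $\int(1-\bar\chi)\lesssim\tau^{2r}$ and $\mathbb E\int\bar\chi(f_{\bar w}-f_\rho)^2\lesssim\tau^{2r}$. Moreover $\bar\chi(x)\operatorname{Var}f_{w_j}(x)=V_1(x)+V_2(x)$, where*
$$\sup V_1\lesssim\frac un,\qquad\int V_1\lesssim\frac dn,\qquad\sup V_2\lesssim u\tau^{2r},\qquad\int V_2\lesssim\tau^{2r}\le\frac dn.$$

*Proof.* If $2r+\gamma\ge1$, then $s\ge1$ and $\bar\chi=1$. Otherwise Lemma 2 bounds the rejected mass by $\tau^{-\gamma}/u\le\tau^{2r}$, up to logarithms. The inequality $\tau^{2r}\le d/n$ is clear if $\tau=\lambda$. If $\tau>\lambda$, then $\tau^{2r}\le\tau^{-\gamma}/u\le d/n$.

Let $\tilde w=\mathbb E[w_j|Z]$, which is the ridge fit to noiseless labels. Put $V_1=\bar\chi\,\mathbb E\operatorname{Var}(f_{w_j}|Z)$ and $V_2=\bar\chi\operatorname{Var}f_{\tilde w}$. By Lemma 2(3), the factor $\bar\chi$ lets us restrict expectations to $\ell_Z(x)\le1$.

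By (1), $\operatorname{Var}(f_{w_j}(x)|Z)\le Tu\,\ell_Z(x)/n_0$. With Lemma 2(1), this gives both bounds on $V_1$.

Next, $(f_{\tilde w}-f_{w_\tau})^2(x)\le\ell_Z(x)\|\tilde w-w_\tau\|_{A_Z}^2$. The last squared norm is at most the noiseless ridge objective at $w_\tau$, whose mean is $\lesssim u\tau^{2r}$. This bounds $\sup V_2$.

Adding $(x,f_\rho(x))$ to the noiseless sample divides the residual at $x$ by $1+\ell_Z(x)$. By exchangeability and comparison with $w_\tau$, the new residual has mean square at most $C\tau^{2r}$. Thus $\mathbb E\int\bar\chi(f_{\tilde w}-f_\rho)^2\lesssim\tau^{2r}$. This bounds both $\int V_2$ and the squared bias of $f_{\bar w}$. The variance of $f_{\bar w}$ contributes $\lesssim d/N\le\tau^{2r}$. ∎

Put $A=\Phi^\top\Phi+N^*\lambda$ and $H=\Phi A^{-1}\Phi^\top$. Then $0\preceq H\preceq I$, $\operatorname{tr}H\le M$ and $H_{ii}\le1/(N^*\lambda)$.

Write $i\sim i'$ for distinct held-out points on the same machine. By exchangeability of the inputs, the expected sums over $i\sim i'$ below equal $\frac{u-1}{N^*-1}\le\frac1m$ times the expected sums over all $i\ne i'$.

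**Lemma 5.** *The vector $\mathcal G=\sum_jg_j+\Phi^\top\Omega\Phi\bar w-Aw_\lambda$ satisfies*
$$\frac1{N^*}\mathbb E\|\mathcal G\|_{A^{-1}}^2\lesssim\lambda^{2r}+\tau^{2r}\min\Big\{\frac dm,\frac1{N^*\lambda}\Big\}.$$

*Proof.* Let $\mathbf f$ list the values of $f_\rho$, and let $\zeta$ have blocks $\Omega_j\Phi_j(w_j-w_0)$. Then
$$\mathcal G=\Phi^\top\big[(y^*-\mathbf f)+(\mathbf f-\Phi w_\lambda)+\Omega\Phi(\bar w-w_0)-\zeta\big]-N^*\lambda w_\lambda.$$
By (1), the first term contributes at most $Mu/n_0\lesssim N^*\lambda^{2r}$. The second and last terms obey the same bound by Lemma 1. So does the third, by Lemma 4.

Given the held-out inputs, the blocks of $\zeta$ are independent and centered. Their covariance kernel is
$$\Sigma(x,x')=\mathbb E[\chi_j(x)\chi_j(x')]\operatorname{Cov}(f_{w_j}(x),f_{w_j}(x')),$$
which is positive semidefinite with diagonal $V_1+V_2$. Therefore
$$\mathbb E\zeta^\top H\zeta\le\mathbb E\sum_iH_{ii}(V_1+V_2)(x_i)+\frac1m\mathbb E\operatorname{tr}(H\Sigma).$$
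The last term and the $V_1$ term are $\lesssim N^*d/N$. The $V_2$ term is $\lesssim\min\{Mu\tau^{2r},\tau^{2r}/\lambda\}$. ∎

### A.3 Proofs of the Upper Bounds

**Proof of Theorem 1.** The risk of Estimator A is at most $\mathbb E\int\bar\chi(f_{\bar w}-f_\rho)^2+4\int(1-\bar\chi)$. Lemma 4 bounds both terms.

For Estimator B, put $\tilde A=\Phi^\top S^\top S\Phi+N^*\lambda$ and $e=\Omega\Phi\bar w-\Phi w_\lambda$. Then
$$\tilde A(\hat w-w_\lambda)=\mathcal G+\Phi^\top(S^\top S-I)e.\tag{2}$$

We first show that $\tilde A\succeq A/2$ with probability $1-O(1/N)$. Let $Q_j=A^{-1/2}\Phi_j^\top\Phi_jA^{-1/2}$, so that $\sum_jQ_j\preceq I$. Given the unordered inputs, $\operatorname{tr}Q_j$ is a sum of $u$ of the numbers $H_{ii}\in[0,1]$, sampled without replacement. Its mean is at most $M/m\le C$. Chernoff's bound gives $\max_j\operatorname{tr}Q_j\le T$ with probability $1-1/N$.

For a random sign vector $\sigma$, the vector $z=A^{-1/2}\Phi_j^\top\sigma$ satisfies $\mathbb E(zz^\top)^2\preceq3\operatorname{tr}(Q_j)Q_j$. Apply Proposition 1 to the matrices $(Q_j-zz^\top)/T^2$, one for each row of $S$, with $R=T^{-2}$ and $V=3/T$. This proves the claim.

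Averaging over the signs gives
$$\mathbb E_S\|\Phi^\top(S^\top S-I)e\|_{A^{-1}}^2=\frac1{T^2}\sum_{i\sim i'}(H_{ii}e_{i'}^2+H_{ii'}e_ie_{i'})\le2\sum_{i\sim i'}H_{ii}e_{i'}^2.$$
Given the held-out inputs, $\mathbb Ee_i^2$ is a fixed function of $x_i$. Its integral is $\lesssim\tau^{2r}$ by Lemmas 1 and 4. The display therefore has mean $\lesssim N^*\tau^{2r}M/m$. Combine (2), Lemma 5 and Lemma 3 with $v=N^*$. ∎

**Proof of Theorem 2.** Put $\hat A=\hat\Gamma_0+\lambda$.

*Part 1.* Here $\Omega=I$. With $\hat\Gamma=\Phi^\top\Phi/N^*$,
$$\hat A(\hat w-w_\lambda)=\mathcal G/N^*+(\hat\Gamma_0-\hat\Gamma)(\bar w-w_\lambda).$$
Both $U'\lambda$ and $N^*\lambda$ exceed $T$. By Proposition 1, $\hat A$ and $\hat\Gamma+\lambda$ are within a factor $2$ of $\Gamma+\lambda$. For fixed $w$,
$$\mathbb E\|(\hat\Gamma_0-\hat\Gamma)w\|_{(\Gamma+\lambda)^{-1}}^2\le\frac{\|f_w\|_\rho^2}\lambda\Big(\frac1{U'}+\frac1{N^*}\Big).$$
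The vector $\bar w$ is independent of both covariances, and $N^*\ge U$. Lemmas 3–5 finish the proof.

*Part 2.* Let $\varpi$ be a $[0,1]$-valued function independent of the server data. Put $b=\int\varpi f_\rho\phi$, and let $\tilde b$ be its empirical version on the server inputs. Then
$$\|\hat w-w_\lambda\|_{\hat A}\le\|\hat b-b\|_{\hat A^{-1}}+\|b-\tilde b\|_{\hat A^{-1}}+\|\varpi f_\rho-f_{w_\lambda}\|_{\rm server}+\sqrt\lambda\|w_\lambda\|,$$
where the third norm is the empirical $L^2$ norm. By Lemma 3, it suffices to bound $\mathbb E\int(1-\varpi)$ and the mean squares of the first two terms by $d/N$, up to logarithms.

In the first variant, take $\varpi=\frac1m\sum_j\chi_j$. If $U\ge\lambda^{-1}$, then $\varpi=1$. Otherwise, since $s/u\ge\lambda$, Lemmas 1 and 2 give
$$\mathbb E\int(1-\varpi)\lesssim d/(U^\gamma u^{1-\gamma})\le d/N.$$
For either half $Z$ of the server sample, $\hat A\succeq A_Z/U'$. Parts 1 and 3 of Lemma 2 give $U'\,\mathbb E\int\varpi\ell_Z\lesssim d$. Given the filters, $\hat b$ is an average of $N$ independent terms and has mean $b$. Its mean squared error in the norm of $\hat A^{-1}$ is thus $\lesssim d/N$. For $\tilde b$, measure the error of each half in the norm defined by the other half. This gives $\lesssim d/U$.

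In the second variant, $U\ge nd$. Take $\varpi=1_G$ from Lemma 3 with $v=U'$, and work on the event $\Gamma_G+\lambda\preceq2\hat A$. The second term has mean square at most $2M/U'$.

Let $b_j^G$ be $b_j$ with the terms outside $G$ deleted. Given the server data, the vectors $\hat A^{-1/2}b_j^G$ are i.i.d., with mean $\hat A^{-1/2}b$ and covariance at most $2I/n$. Also $\mathbb P(b_j\ne b_j^G)\le Cnd/(TU)$. With probability $1-1/N$, the fraction of altered vectors is thus at most $\eta=C(nd/(TU)+T/m)=o(1)$. Proposition 3 bounds the squared error by $C(M/N+\eta/n)\lesssim d/N$. ∎

**Rounding.** With probability $1-1/N$, all transmitted numbers are polynomially bounded. Round them to a grid of mesh $N^{-C}$, using $O(\log N)$ bits each. Every matrix inverted by the server is at least $\lambda I$, so the effect is negligible. For the robust mean, apply Proposition 3 to the rounded vectors $b_j^G$, which remain i.i.d.

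**Proof of Theorem 3(1).** Under (A), $u^{-\beta}\le\lambda^{2r}$ and Estimator A applies. Suppose that (A) fails, so that $u<\min(N,\lambda^{-1})$ and $u^{-\beta}>d/N$.

- Under (B), $m\ge d$ and $u^{-\beta}d/m\le d/N$. Use Estimator B.
- Under (D), use Estimator D if $m\ge T^2$. Otherwise $u\ge N/T^2$, and Estimator A suffices.
- Under (C), $U>\lambda^{-1}$. If (D) fails, then $U<N$, which forces $2r+\gamma>1$. Use Estimator C. ∎

### A.4 Proofs of the Lower Bounds

Auxiliary notation is reset in this section. Let $\kappa=N^{c_0}$, with $c_0$ small in terms of $\varepsilon,r,\gamma$. We work at the coarser scale
$$N_1=N/\kappa,\qquad\lambda_1=N_1^{-1/(2r+\gamma)},\qquad d_1=\lceil\lambda_1^{-\gamma}\rceil,\qquad k=B/d_1.$$
If $B\le\kappa d$, then $k\le\kappa^2$. It suffices to prove a risk bound $N^{-O(\delta)}\lambda_1^{2r}$ for every small $\delta>0$. The kernel is the linear kernel on the unit ball of $\ell^2$.

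**A family of distributions.** A hidden variable $\vartheta$ determines a vector $\theta\in\mathbb R^D$ and the law of a vector $a\in\mathbb R^D$. With probability $p$ an example is *active*, and is generated by
$$y=\theta^\top a+N(0,1),\qquad z=Fa+hy+e,\qquad e\sim N(0,\Sigma),\quad\Sigma=I_{d_1}-\iota hh^\top.$$
Its input is $x=(\sqrt t\,a,\sqrt{\lambda_1/p}\,z)$, and its output is $Y=\sqrt{S/p}\,y$. Inactive examples equal $(0,0)$.

The parameters $(F,h)$ are independent of $\vartheta$ and have independent entries. Those of $F$ are $N(0,\sigma^2)$. Those of $h$ have the squared-cosine density on $[-\sqrt{\eta/d_1},\sqrt{\eta/d_1}]$, where $\eta\le1/4$. We use two modes.

- If $\iota=0$, we reveal the labels of all unlabeled examples to their holders. This only helps the protocol.
- If $\iota=1$, we take $\theta=0$. An unlabeled example then has $z\sim N(Fa,I)$, whatever $h$ is.

In both modes, on active inputs,
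$$f:=\mathbb E[y|x]=\frac{\theta^\top a+h^\top(z-Fa)}\nu,\qquad\nu=1+(1-\iota)\|h\|^2.\tag{3}$$

Let $W_j$ record which examples of party $j$ are active, their vectors $a$, and their available labels. The server is party $0$. Let $v\in\mathbb R^D$ be a square-integrable function of $\mathcal W=(\vartheta,W_0,\dots,W_m)$.

For an active example, put $\xi=y-v^\top a$ if its label is available, and $\xi=-v^\top a$ otherwise. Let $\xi_j$ list these values for party $j$. Let $\xi_\star$ be the value for a fresh active labeled example.

**Lemma 6.** *Every protocol with bounded output has Bayes risk at least $cSd_1/\mathcal I$, where*
$$\begin{aligned}\mathcal I={}&\frac{d_1}\eta+\frac{\mathbb E\|v\|^2}{\sigma^2}+\iota Np\eta+\mathbb E\|\xi_0\|^2+\mathbb E\xi_\star^2\\&+\sum_{j=1}^m\Big(k\,\mathbb E\|\operatorname{Cov}(\xi_j|W_j)\|+\min(k,1)\,\mathbb E\|\mathbb E[\xi_j|W_j]\|^2\Big).\end{aligned}$$

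*Proof.* Fix the protocol's randomness, and reveal $\mathcal W$ to the server. For $l\le d_1$ define
$$\partial_l=\frac\partial{\partial h_l}-\sum_bv_b\frac\partial{\partial F_{lb}}.$$
The $\partial_l$-score of one $z$ has a mean part $\xi(\Sigma^{-1}e)_l$. For unlabeled examples, read $\Sigma=I$ and $e=z-Fa$. Labeled examples also have a covariance part
$$\iota\big[(\Sigma^{-1}h)_l-(h^\top\Sigma^{-1}e)(\Sigma^{-1}e)_l\big],$$
which is centered with variance at most $C\iota\eta$.

The score of a message is the conditional expectation of the score of its data. Its mean part is $\xi_j^\top\zeta_l$, where $\zeta_l$ lists the conditional means of the $(\Sigma^{-1}e)_l$ given the message, $W_j$, $F$ and $h$. Given $W_j$, the vectors $\zeta_l$ are independent of $\xi_j$.

Put $P=\sum_l\mathbb E[\zeta_l\zeta_l^\top|W_j]$. Jensen's inequality gives $P\preceq2d_1I$. A standard Gaussian vector conditioned on an event of probability $q$ has squared mean at most $2\ln(1/q)$. Averaging over the at most $2^B$ messages gives $\operatorname{tr}P\le2B$. Hence
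$$\sum_l\mathbb E[(\xi_j^\top\zeta_l)^2|W_j]\le2B\|\operatorname{Cov}(\xi_j|W_j)\|+2\min(B,d_1)\|\mathbb E[\xi_j|W_j]\|^2.$$
Let $\mathsf s_l$ be the total score of the prior, the messages and the server data. These scores are mutually orthogonal, and the prior contributes $\pi^2d_1/\eta+\mathbb E\|v\|^2/\sigma^2$. Thus $\sum_l\mathbb E\mathsf s_l^2\le Cd_1\mathcal I$.

Now add the fresh example to the observations, and let $e=z-Fa-hy$ refer to it. Let $\hat f$ be the prediction there, divided by $\sqrt{S/p}$. Multiply $(\hat f-f)e_l$ by the joint density, integrate its $\partial_l$-derivative, and sum over $l$. There are no boundary terms, so
$$\mathbb E\sum_le_l\partial_lf=\mathbb E(\hat f-f)\mathcal T,$$
where
$$\mathcal T=\sum_le_l\mathsf s_l+\xi_\star(e^\top\Sigma^{-1}e-d_1)+\iota(h^\top\Sigma^{-1}e)(1-e^\top\Sigma^{-1}e).$$
Given $h$, the vector $e$ is independent of $\mathsf s_l$ and $\xi_\star$. Therefore $\mathbb E\mathcal T^2\le C(d_1\mathcal I+\eta d_1^2)\le C'd_1\mathcal I$. By (3),
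$$\nu\,\partial_lf=e_l+h_l\big(y+v^\top a-2(1-\iota)f\big),$$
which gives $\mathbb E\sum_le_l\partial_lf\ge d_1/3$. Cauchy–Schwarz yields $\mathbb E(\hat f-f)^2\ge cd_1/\mathcal I$. The risk is at least $S$ times this. ∎

Call a probability *negligible* if it is smaller than every fixed power of $1/N$.

**Lemma 7.** *Suppose that the parameters are polynomially bounded and that, except with negligible prior probability, the following hold with $\Theta=N^{O(\delta)}$.*

1. *$\|x\|^2\le\Theta$ and $\mathbb E[Y^2|x]\le\Theta$, outside a negligible set of inputs.*
2. *$x$ is a sum of at most three vectors whose second moments have ranks $D_i$ and norms $\mu_i$ with $D_i\mu_i^\gamma\le\Theta$.*
3. *$f_\rho$ is a sum of at most two functions $\langle w,\cdot\rangle$ with $\|\langle w,\cdot\rangle\|_\rho^{2-4r}\|w\|^{4r}\le\Theta$.*

*If $S\eta\asymp\lambda_1^{2r}$ and $\mathcal I\le\Theta d_1/\eta$, then $\mathcal R\ge N^{-O(\delta)}\lambda_1^{2r}$.*

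*Proof.* Replace examples with exceptional inputs by $(0,0)$. This preserves the linear regression function and decreases all second moments. Monotonicity and subadditivity of the effective dimension give
$$\mathcal N(t')\le\sum_iD_i\min(1,3\mu_i/t')\le9\Theta t'^{-\gamma}.$$
With $Q=\mathbb Exx^\top$, Hölder's inequality gives
$$\|L^{-r}\langle w,\cdot\rangle\|_\rho^2\le w^\top Q^{1-2r}w\le(w^\top Qw)^{1-2r}\|w\|^{4r}\le\Theta.$$
Multiplying $x$ and $Y$ by suitable fixed powers of $1/\Theta$ now enforces Assumptions 1–4. This costs a factor $N^{O(\delta)}$ in the risk.

We may assume that the protocol clips its output. There are polynomially many examples, and the loss has polynomially bounded second moment. So the replacement, and the removal of exceptional parameters, change the Bayes risk negligibly. Apply Lemma 6. ∎

It remains to choose $v$ so that, from each machine's viewpoint, $v^\top a$ reproduces its labels on average. The first construction does this with $v$ depending only on $\vartheta$. We absorb the $n\le u$ labeled examples into $u$, which changes only constants.

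**Lemma 8.** *Let $\iota=0$, $u\le N$ and $n'=up\ge1$. There are a prior on $\vartheta$ and a function $v(\vartheta)$ with the following properties, where $C$ depends on $\delta$.*

- *$D\le CN^{2\delta}n'$ and $\theta\sim N(0,I_D)$.*
- *$a$ is a binary vector with at most $C$ ones, and $\mathbb E[aa^\top|\vartheta]\preceq I/n'$.*
- *$\mathbb E\|v\|^2\le CD$, and each active example has $\mathbb E\xi^2\le C$.*
- *For $j\ge1$, $\mathbb E\|\operatorname{Cov}(\xi_j|W_j)\|\le C\log N$ and $\mathbb E\|\mathbb E[\xi_j|W_j]\|^2\le1/N$.*

*Proof.* Let $J=\lceil10/\delta\rceil$, and let $\Delta\asymp N^\delta$ be a multiple of $J!$. Arrange the coordinates in $R=\lceil N^\delta n'\rceil$ blocks. Each block has $J$ levels, and each level has $\Delta$ cells.

Independently for every block and level, draw a type $\mathsf t$ uniformly from $\{1,\dots,J\}$, and then a uniform subset of $\Delta/\mathsf t$ cells. Draw $\theta\sim N(0,I_D)$ independently. To generate $a$, choose a uniform block. At each of its levels, put a one in an independent uniform cell of the hidden subset. This gives the first two properties.

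Define $g(\mathsf t)=J(-1)^{\mathsf t-1}\binom J{\mathsf t}$. By finite differences,
$$\mathbb E\,g(\mathsf t)P(\mathsf t)=P(0)\quad\text{for every polynomial $P$ of degree below $J$.}\tag{4}$$
Within a block, let $g_l$ be the value of $g$ at level $l$, and put $c_l=g_l\prod_{l'<l}(1-g_{l'})$. Let $\Lambda$ be diagonal with entry $c_l$ on level $l$, and take $v=(I+\Lambda)\theta$. Given the types and the vectors $a$, each $\xi$ is a centered Gaussian with bounded variance. This gives the third property.

Fix a machine. Given $W_j$, the hidden variables of different blocks are independent. Within a block, the types and $\theta$ are mutually independent. The probability that some block holds more than $J$ examples is at most $R(n'/R)^{J+1}\le N^{-9}$. This event contributes $O(N^{-8})$ to $\mathbb E\|\xi_j\|^2$.

The conditional covariance is block diagonal. Its expected norm is therefore at most $J\,\mathbb E\max\xi^2+O(N^{-8})\le C\log N$.

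For the conditional mean, consider a block with $1\le i\le J$ examples. Suppose that they occupy $i'$ distinct cells at level $l$. The likelihood of the type is proportional to
$$\mathsf t^{\,i-i'}\prod_{s=1}^{i'-1}(1-s\mathsf t/\Delta),$$
a polynomial of degree $i-1$. By (4), the posterior mean $\hat g_l$ is exactly $0$ if $i'<i$, and is $1+O(1/\Delta)$ otherwise. A collision has probability $O(1/\Delta)$, so $\mathbb E(1-\hat g_l)^2\le C/\Delta$.

Let $X$ be the design matrix of the block, $X_l$ its part at level $l$, and $\alpha=(XX^\top+I)^{-1}y$. The posterior mean of $\theta$ on the block is $X^\top\alpha$. The posterior mean of $c_l$ is $\hat c_l=\hat g_l\prod_{l'<l}(1-\hat g_{l'})$, which vanishes unless $X_lX_l^\top=I$. On this block, therefore,
$$\mathbb E[\xi|W_j]=\Big(I-\sum_l\hat c_lX_lX_l^\top\Big)\alpha=\prod_{l=1}^J(1-\hat g_l)\;\alpha.$$
The levels are independent given the block assignments, and $\mathbb E[\|\alpha\|^2|X]\le i$. Summing over blocks gives at most $u(C/\Delta)^J+O(N^{-8})\le1/N$. ∎

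**Proof of Theorem 3(2).** Each of (A)–(C) fails by a fixed power of $N$. For small $c_0$, this margin absorbs any fixed power of $\kappa$.

*Case 1: $U\le N^{1-\varepsilon/2}$.* We then have
$$u\le\min(N_1,\lambda_1^{-1}),\qquad mku^\beta\le N_1,\qquad U\le N_1,\qquad Uu^{2r}\le\lambda_1^{-1-2r}.\tag{5}$$
Put $\mu=u^{-1/\min(1,2r+\gamma)}\ge\lambda_1$. Use Lemma 8 with
$$S=\mu^{2r}=u^{-\beta},\quad p=\max(S,\lambda_1^{1-\gamma}),\quad t=\mu u,\quad\sigma^2=\frac{n'}{d_1},\quad\eta=\frac{\lambda_1^{2r}}{4S}.$$
Since $\beta\le1$, $u\mu\le1$ and $u\mu^{2r+\gamma}\le1$, we have $1\le n'\le\mu^{-\gamma}\le d_1$.

We check Lemma 7, suppressing factors $N^{O(\delta)}$. Gaussian tail bounds give $\|F\|^2\le n'$, $\|\theta\|^2\le n'$, $|f|\le1$ and $\|z\|^2\le d_1$, with negligible exceptions.

- Condition 1 follows from $t\le1$, $\lambda_1d_1\le p$ and $S\le p$.
- The two blocks of $x$ have dimensions at most $\mu^{-\gamma}$ and $d_1$. Their second moments are at most $\mu$ and $\lambda_1$. This is condition 2.
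- By (3), the coefficients on these blocks have squared norms at most $S/\mu=\mu^{2r-1}$ and $S\eta/\lambda_1\le\lambda_1^{2r-1}$. This gives condition 3.

By Lemma 8, $\mathcal I\le N^{O(\delta)}(d_1/\eta+mk+Up)$, and $d_1/\eta\ge SN_1$. By (5), $mk\le SN_1$ and $US\le SN_1$. If $p>S$, then $2r+\gamma>1$ and $S=u^{-2r}$, so the last inequality in (5) gives $Up\le SN_1$. Lemma 7 applies.

*Case 2: $U>N^{1-\varepsilon/2}$.* Increasing $U$ to $\max(U,N)$ only helps the protocol. Since (A) and (D) fail, we may assume
$$u\le N^{1-\varepsilon},\qquad N\le U\le N^{-\varepsilon/2}\min\{\lambda^{-1},N(N/u)^{1/\gamma-1},nd\}.\tag{6}$$
In particular $2r+\gamma<1$.

We now hide, among common inputs, rare ones that the server may miss. Take $\iota=1$ and $\kappa_1=\kappa^{1/(1-\gamma)}$, and set
$$\eta=\frac1\kappa,\qquad p=S=\kappa\lambda_1^{2r},\qquad t=\kappa_1\lambda_1U,\qquad\sigma^2=\frac{\kappa_1Up}{d_1},$$
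$$R=\lceil\kappa up\rceil,\qquad q=\Big\lfloor\frac{(\kappa_1\lambda_1)^{-\gamma}}R\Big\rfloor,\qquad\epsilon=\frac{Rq}{Up}.$$
Write $\doteq$ for equality up to fixed powers of $\kappa$. Then $p\doteq d/N$. From (6) we obtain
$$p,t\le1,\qquad up\ge1,\qquad q\ge1,\qquad\epsilon\le\kappa^{-2},\qquad\epsilon\doteq N/U.$$
Also $d_1/\eta\asymp Np/\kappa$ and $\epsilon\sigma^2\asymp\kappa$.

Arrange $D=R(q+1)$ coordinates in $R$ equal groups. In each group, $\vartheta$ independently marks one uniform coordinate as *common* and the others as *rare*. To generate the basis vector $a$, choose a uniform group. Take its common coordinate with probability $1-\epsilon$, and a uniform rare coordinate otherwise. Each rare coordinate has overall probability $1/U$. The server misses it with probability $\epsilon_0=(1-1/U)^U\ge1/4$.

We check the three conditions of Lemma 7. Except with negligible probability, $(\lambda_1/p)\|F\|^2\le Ct$. An active input is then the image of $a$ under a map of squared norm at most $Ct$, plus a Gaussian vector of covariance $(\lambda_1/p)I_{d_1}$. Condition 1 follows, since $\lambda_1d_1\le p$ and $f=h^\top(z-Fa)$ is Gaussian with variance at most $1$.

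The common, rare and Gaussian parts have ranks at most $R$, $Rq$ and $d_1$. Their second moments are at most $Ctp/R$, $C\kappa_1\lambda_1$ and $\lambda_1$. The last two satisfy condition 2 by construction. For the first, (6) gives
$$R(tp/R)^\gamma\doteq u^{1-\gamma}U^\gamma/N\le N^{-\gamma\varepsilon/2}.$$
Finally, $\|f_\rho\|_\rho^2\le p\eta=\lambda_1^{2r}$, and its coefficient vector has squared norm at most $Cp\eta/\lambda_1$. This is condition 3.

Call an active example *isolated* if no other example on its machine lies in the same group. Set $v_b=0$ unless $b$ is rare and missed by the server. For such $b$, set
$$v_b=\frac1{\epsilon\epsilon_0}\sum_{\text{isolated labeled $i$ at }b}y_i.$$
Then $\xi_0=0$ and $\mathbb E\|v\|^2\le16Np/\epsilon$. Hence $\mathbb E\|v\|^2/\sigma^2\le CNp/\kappa$ and $\mathbb E\xi_\star^2\le\kappa^{O(1)}$.

Condition on $W_j$. The groups remain independent, and an isolated example is rare with probability exactly $\epsilon$. The labels on other machines are centered. Thus $\mathbb E[\xi|W_j]$ equals $y$ for labeled examples that are not isolated, and is $0$ for all others. It follows that
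$$\sum_j\mathbb E\|\mathbb E[\xi_j|W_j]\|^2\le Np\cdot\frac{up}R\le\frac{Np}\kappa.$$

The conditional covariance is the sum of two parts.

- The machine's own labels contribute the vector $(y_i1_{E_i}/(\epsilon\epsilon_0))_i$, over isolated labeled $i$. Here $E_i$ is the event that $i$ is rare and missed. Any two of these events have joint probability $\epsilon^2(1-2/U)^U\le(\epsilon\epsilon_0)^2$. This covariance is therefore a diagonal matrix minus a positive semidefinite rank-one matrix. Its norm is at most $4\max_iy_i^2/\epsilon$.
- Other machines' labels contribute centered variables, uncorrelated across coordinates and with the first part. Each has variance at most $16N/(\epsilon^2U)$. The norm is at most this variance times the largest number of local examples in one group. That number has mean $O(\log N)$, because $up\le R$.

Consequently, by (6),
$$\sum_jk\,\mathbb E\|\operatorname{Cov}(\xi_j|W_j)\|\le\kappa^{O(1)}\frac{mU}N\le\kappa^{O(1)}N^{-\varepsilon/2}d\le d_1.$$
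The remaining term is $Np\eta=Np/\kappa$. So $\mathcal I\le Cd_1/\eta$, and Lemma 7 applies. ∎

**Proof of Theorem 3(3).** Take $D=0$, $\iota=1$, $p=S=1$ and $\eta=\lambda_1^{2r}$. The three conditions of Lemma 7 are immediate. Here $k\le\kappa N^{-\varepsilon}$, so $\mathcal I\le C(N_1+N\eta+kN)\le C'd_1/\eta$. ∎

### A.5 Probabilistic Inequalities

**Proposition 1 (matrix Bernstein [23]).** *Let $X_i$ be independent centered symmetric $M\times M$ matrices with $X_i\preceq RI$ and $\|\sum_i\mathbb EX_i^2\|\le V$. Then*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le M\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big).$$
*In particular, suppose that $\phi^\top(\Gamma+\lambda)^{-1}\phi\le v/T$. With probability $1-1/N$, the empirical covariance of $v$ inputs then satisfies $\frac12(\Gamma+\lambda)\preceq\hat\Gamma+\lambda\preceq\frac32(\Gamma+\lambda)$.*

**Proposition 2 ([24]).** *Consider $M$ independent centered Gaussian vectors in a separable Hilbert space, with covariance $Q\preceq I$. If $M\ge C(\operatorname{tr}Q+\log N)$, their empirical covariance is within $1/2$ of $Q$ in operator norm, with probability $1-1/N$.*

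**Proposition 3 ([25]).** *Consider $m$ i.i.d. vectors in $\mathbb R^M$ with covariance $Q$, of which at most $\eta m$ are altered arbitrarily. Suppose that $\eta+(\log N)/m$ is below an absolute constant. There is an estimator of the mean, depending only on the data, $\eta$ and $N$, whose squared error is at most*
$$C\Big(\frac{\operatorname{tr}Q}m+\|Q\|\Big(\eta+\frac{\log N}m\Big)\Big)$$
*with probability $1-1/N$.*
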